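# Guaranteed bounds for optimal stopping problems at the Monte Carlo rate using boundary-weighted kernel statistics

Claude

*Autonomous unpublished manuscript*

In this paper, we construct upper and lower bounds on the value of an optimal stopping problem that hold with a prescribed confidence level and have the optimal order of width. They are computed in closed form from independent sample paths, on any state space and without nested simulation. For bounded payoffs, their validity requires only a bound on the norm of the continuation functions in a reproducing kernel Hilbert space. Under the integral representation used by Glanzer, Maier and Pflug, $n$ paths give width $O(n^{-1/2}+n^{-(1+\alpha)/(2+\alpha+\gamma)})$. Here $\alpha\in[0,1]$ is the margin exponent of the exercise boundary and $\gamma\in(0,1]$ is the capacity exponent of the kernel. In the regular case $\alpha=1$, the Monte Carlo rate $n^{-1/2}$ is therefore attained for every bounded kernel and in every dimension. We prove a matching lower bound for each pair of exponents. The procedure also accepts an arbitrary approximation of the continuation functions. When that approximation is exact, we determine the optimal width jointly in the sample size, the norm bound and the number of exercise dates.

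Keywords: Optimal stopping, Finite sample guarantees, Reproducing kernel Hilbert spaces, Margin condition, Adaptive confidence intervals

## 1. Introduction

Optimal stopping problems are commonly solved by regression on a scenario fan, that is, on a set of independent paths (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001). A lower confidence bound on the optimal value is obtained by applying the resulting rule to fresh paths. An upper bound has to exclude every better rule. Dual methods do this with a martingale (Rogers, 2002; Haugh and Kogan, 2004; Andersen and Broadie, 2004), whose construction uses nested simulation or knowledge of the dynamics. A scenario fan supplies neither.

Glanzer et al. (2025, Theorem 4.1) derive two-sided guaranteed bounds from the fan. They consider a univariate state and continuation functions in the range of the integral operator of a kernel, with known bounds on the preimages. At each date they shift a kernel ridge regression (KRR) estimate by the half-width of a uniform confidence band, and the shifts and error levels accumulate over the dates. For ridge parameter $\lambda$ and error level $\beta$, the half-width contains a term of order $\sqrt\lambda$. Whenever the normalised Gram matrix has an eigenvalue comparable with $\lambda$, it also contains a term of order at least $(n\beta\lambda)^{-1/2}$. It is then at least of order $(n\beta)^{-1/4}$.

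Other work leaves open how narrow such bounds can be. Wu and Rus (2027) show that distribution-free certificates need not converge to the optimum. For finitely many sufficient states, they prove that bounding the optimum is easier than learning a policy by a logarithmic factor. Feng et al. (2021) give finite sample kernel intervals for the value of a fixed policy. Luedtke and van der Laan (2016) give asymptotic intervals for an optimal treatment value.

There are also a priori error estimates. Della Vecchia and Filipović (2026) obtain the rate $n^{-1/4}$ for well-specified KRR dynamic programming with a general bounded kernel. Belomestny (2011) shows that a margin condition reduces the bias of the lower estimate. Under the representation of Glanzer et al., KRR with a general kernel converges at rate $n^{-1/6}$ in the kernel norm and $n^{-1/3}$ in $L^2$ (Smale and Zhou, 2007). For one decision and a regular boundary, the comparison inequalities of Audibert and Tsybakov (2007) turn these into losses of order $n^{-1/3}$ and $n^{-4/9}$. Both are slower than the Monte Carlo rate.

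Our main contribution is a bounding procedure that is valid under a norm bound alone (Theorem 4.1). Under the representation of Glanzer et al., its width is

$$O\big(n^{-1/2}+n^{-(1+\alpha)/(2+\alpha+\gamma)}\big)$$

(Theorem 4.3), and no information about the preimages is used. For an arbitrary bounded kernel, this is $n^{-1/3}$ without a margin condition and $n^{-1/2}$ with a regular boundary. The error level enters through $\log(1/\beta)$. No procedure that is valid under the norm bound has a better exponent (Theorem 4.4). Thus the Monte Carlo rate is attainable over these classes exactly when $\alpha\ge\gamma$.

Our second contribution separates the cost of the guarantee from the cost of regression. The procedure can be run on any approximation of the continuation functions, which we call a pilot. With an exact pilot, $T$ dates and norm bound $B$, the optimal width for general kernels is of order $(B\sqrt T/n)^{(1+\alpha)/(3+\alpha)}$ once $n$ exceeds a polynomial in $B$ and $T$. The main tool is Lemma 4.2. It controls the loss of a stopping rule by a single quadratic functional of Bellman residuals, weighted by their proximity to the exercise boundary.

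Several ingredients are borrowed. Estimating the error of a pilot by a quadratic statistic is the approach of Robins and van der Vaart (2006). Kernel embeddings of residuals appear in Muandet et al. (2020) and Feng et al. (2021), and covariance-regularised kernel tests in Hagrass et al. (2024). Lemma 4.2 builds on the nonexpansiveness of the stopping recursion used by Tsitsiklis and Van Roy (2001). It uses a logarithmic loss, as Ayoub et al. (2024) do in fitted value iteration. The lower bounds use the paired perturbations of Paninski (2008).

Section 2 introduces the kernel framework, and Section 3 gives a confidence bound for a squared mean. Section 4 contains the procedure and the main results. Section 5 treats a Bermudan put, and Section 6 concludes. Lemmas are proved in Appendix A.

## 2. The nonparametric regression estimate

### 2.1. Reproducing kernel Hilbert spaces and assumptions

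Let $\mathcal X$ be a measurable space with measurable singletons. Let $k$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|_k)$, and put $\phi(x)=k(x,\cdot)$. For a finite measure $\nu$ and a positive trace-class operator $\Sigma$, write

$$\Sigma_\nu=\int\phi\otimes\phi\,d\nu,\qquad \mathcal N(\Sigma,\lambda)=\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big].$$

We use two assumptions on the kernel.

(A1) Boundedness: $k(x,x)\le1$ for all $x$.

(A2) Capacity: for some $A\ge1$ and $\gamma\in(0,1]$, we have $\mathcal N(\Sigma_\nu,\lambda)\le A\lambda^{-\gamma}$ for all probability measures $\nu$ and all $\lambda>0$.

By scaling, every finite measure then satisfies

$$\mathcal N(\Sigma_\nu,\lambda)\le A\big(\nu(\mathcal X)/\lambda\big)^\gamma.\tag{1}$$

**Remark 2.1.** Assumption (A1) implies (A2) with $A=\gamma=1$, so (A2) is no restriction. If $\mathcal H$ embeds in the Sobolev space $H^s([0,1]^d)$ with $s>d/2$, one may take $\gamma=d/(2s)$ (see Steinwart et al., 2009). For the Gaussian kernel on a bounded subset of $\mathbb R^d$, every $\gamma\in(0,1]$ is allowed.

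### 2.2. Empirical operators and kernel ridge regression

Given regressors $X_1,\dots,X_n$ and $\rho>0$, let $\hat\Sigma=n^{-1}\sum_i\phi(X_i)\otimes\phi(X_i)$. The KRR estimate for responses $y\in\mathbb R^n$ is

$$\Pi y=(\hat\Sigma+\rho)^{-1}\frac1n\sum_{i=1}^ny_i\phi(X_i).\tag{2}$$

We need the following standard comparison of empirical and population operators.

**Lemma 2.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. positive operators on a separable Hilbert space, with $\|Z_i\|\le L$ and $\operatorname{tr}Z_i\le TL$. Let $\Gamma$ be their mean and $\hat\Gamma$ their average. If $z,\lambda>0$ and $n\lambda\ge10L\{z+\log(8+8TL/\lambda)\}$, then with probability at least $1-e^{-z}$,*

$$\tfrac12(\Gamma+\lambda)\preceq\hat\Gamma+\lambda\preceq\tfrac32(\Gamma+\lambda).\tag{3}$$

## 3. A confidence bound for a squared mean

Our procedure uses a single scalar statistic in place of uniform bands. It is a median of U-statistics, in the spirit of Joly and Lugosi (2016).

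Let $Y_1,\dots,Y_n$ be bounded i.i.d. random vectors in a separable Hilbert space. Denote their covariance operator by $\mathcal C$ and set $q=\|\mathbb EY_1\|^2$. Given $\ell\ge1$, let $J$ be the smallest odd integer with $J\ge2\ell$, and let $m=\lfloor n/J\rfloor$. On each of $J$ disjoint blocks of $m$ observations, compute

$$U=\frac1{m(m-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle .$$

Let $\hat q$ be the median of these values. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Proposition 3.1.** *If $m\ge2$, each of the inequalities*

$$q\le2\hat q+\frac{48}m\|\mathcal C\|_{\rm HS},\qquad \hat q\le\frac32q+\frac{24}m\|\mathcal C\|_{\rm HS}$$

*holds with probability at least $1-e^{-\ell}$.*

*Proof.* The linear and degenerate parts of $U$ are uncorrelated. Hence $\mathbb EU=q$ and

$$\operatorname{Var}U=\frac4m\langle\mathbb EY_1,\mathcal C\,\mathbb EY_1\rangle+\frac{2\|\mathcal C\|_{\rm HS}^2}{m(m-1)}\le\frac{4q\|\mathcal C\|_{\rm HS}}m+\frac{4\|\mathcal C\|_{\rm HS}^2}{m^2}.$$

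It follows that $3\sqrt{\operatorname{Var}U}\le q/2+24\|\mathcal C\|_{\rm HS}/m$. By Cantelli's inequality, $U$ deviates by more than this amount in a given direction with probability at most $1/10$. The median does so only if at least half of the blocks do. By Chernoff's bound, this has probability at most $(4\cdot\frac1{10}\cdot\frac9{10})^{J/2}\le e^{-\ell}$. □

## 4. Guaranteed bounds for optimal stopping problems

### 4.1. Problem formulation

Let $S=(S_1,\dots,S_T)$, $T\ge2$, be a Markov process on $\mathcal X$ with unknown law, natural filtration $(\mathcal F_t)$ and marginals $P_t$. The discounted payoffs $c_t:\mathcal X\to[0,1]$ are known. The optimal value $V_0=\sup_\tau\mathbb E\,c_\tau(S_\tau)$ is determined by

$$V_T=c_T,\qquad\Phi_t(x)=\mathbb E[V_{t+1}(S_{t+1})\mid S_t=x],\qquad V_t=\max\{c_t,\Phi_t\},\qquad V_0=\mathbb EV_1(S_1).$$

A function with index $t$ and no argument is evaluated at $S_t$. Sums, maxima and minima over $t$ run over $1,\dots,T-1$.

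Stopping early for a zero payoff is never useful. We therefore put $\bar c_t=c_t$ where $c_t>0$, and $\bar c_t=-\infty$ elsewhere. Then $V_t=\max\{\bar c_t,\Phi_t\}$. Let $u_t^*=|\Phi_t-\bar c_t|$ and $u^*=\min_tu_t^*$.

(A3) Norm bound: for a known $B\ge1$, each $\Phi_t$ has a version in $\mathcal H$ with $\|\Phi_t\|_k\le B$.

(A4) Integral representation: each $\Phi_t$ has a version $\int k(\cdot,y)h_t(y)P_t(dy)$ with $\|h_t\|_{L^2(P_t)}\le R$.

(A5) Margin: for some $M\ge1$ and $\alpha\in[0,1]$, we have $\mathbb P[u^*\le z]\le Mz^\alpha$ for all $z>0$.

Only (A1) and (A3) are needed for validity. The other assumptions describe the width, and the procedure never uses $A$, $R$ or $M$.

Assumption (A4) is the representation of Glanzer et al. (2025), without their requirement that $h_t$ be bounded and Lipschitz. It implies $\|\Phi_t\|_k\le R$. Assumption (A5) is of the type introduced for stopping problems by Belomestny (2011). It is vacuous for $\alpha=0$. It holds with $\alpha=1$ when each $\Phi_t-c_t$, restricted to $\{c_t>0\}$, has a bounded density near zero.

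### 4.2. The simulation-and-regression pilot

A *pilot* is any family of measurable functions $f_t:\mathcal X\to[0,1]$, $t<T$. It need not lie in $\mathcal H$.

The *KRR pilot* is computed from a first batch of $n$ paths. Let $\mathbf S_t$ be the vector of their states at date $t$, and let $\Pi_t$ be the map (2) with regressors $\mathbf S_t$. Starting from $\tilde v_T=c_T$, set

$$\tilde f_t=\Pi_t\big[\tilde v_{t+1}(\mathbf S_{t+1})\big],\qquad\tilde v_t=\max\{\bar c_t,\tilde f_t\}.$$

Let $f_t$ be $\tilde f_t$ truncated to $[0,1]$.

A bound in $L^2$ alone would allow all the error to lie at the exercise boundary. The next lemma separates a part that is small at every path from a remainder that is small in mean square.

**Lemma 4.1.** *Assume (A1), (A2), (A4) and (A5). There are $\eta_0\in(0,1]$, depending only on $T$, and $C$, depending only on $T,A,\gamma,R,M$, with the following property. Let $n^{-1/(2+\alpha+\gamma)}\le\eta\le\eta_0$ and $\rho=\eta^{1+\alpha/2}$, and let $S$ be independent of the first batch. Then the KRR pilot satisfies*

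$$e^*:=\max_t|\Phi_t(S_t)-f_t(S_t)|\le\zeta+\xi,$$

*where $\zeta,\xi\ge0$, $\ \mathbb E[\zeta^4\mid S]\le C\eta^{4+\alpha\gamma}$ and $\mathbb E\xi^2\le C\eta^{2+\alpha}$.*

### 4.3. The guaranteed bounding procedure

Fix a pilot and a tolerance $\eta\in(0,1]$. Until Theorem 4.3, expectations are conditional on the pilot. Along a path, define

$$v_t=\max\{c_t,f_t\},\quad v_T=c_T,\qquad\delta_t=v_{t+1}-f_t,\qquad u_t=|f_t-\bar c_t|.$$

The rule to be certified is

$$\tau=\min\{t<T:f_t\le\bar c_t+\eta\},$$

with $\tau=T$ if there is no such date. Let $F=\{\tau<T,\ u_\tau\le\eta\}$ be the event that it stops close to the pilot's boundary.

We weight the residuals $\delta_t$ using

$$w_t=\max_{s\le t}\min\Big\{1,\frac\eta{u_s}\Big\},\qquad W_t=\frac{w_t}3\Big(1+\mathbf 1\{\tau\le t\}+\frac tT\Big),\qquad a_t=\frac3{(1+f_t)(2-f_t)}.$$

These are $\mathcal F_t$-measurable, with $0\le W_t\le w_t\le1$ and $4/3\le a_t\le3/2$. A path receives little weight until it has come near the boundary.

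Let $\psi_t=(\phi(S_t),f_t(S_t))\in\mathcal H\oplus\mathbb R$, so that $\|\psi_t\|^2\le2$. On the direct sum of $T-1$ copies of this space, define a vector and a block-diagonal operator by

$$\Xi=(W_ta_t\delta_t\psi_t)_t,\qquad Z=\bigoplus_tW_t\Big(\delta_t^2+\frac1T\Big)\psi_t\otimes\psi_t .$$

Write $\mu=\mathbb E\Xi$ and $\Gamma=\mathbb EZ$. Note that $\|Z\|\le3$ and $\operatorname{tr}Z\le3T$.

For an error level $\beta\in(0,1)$, put $\ell=\log(5/\beta)$ and take $m$ as in Section 3. Call $\lambda\in(0,1]$ *admissible* if

$$m\lambda\ge14000,\qquad n\lambda\ge30\{\ell+\log(32T/\lambda)\}.\tag{4}$$

Whenever $m\ge1$, we have $2\ell/n\le1/m\le8\ell/n$. The procedure uses a second and a third batch of $n$ paths, independent of each other and of the pilot.

(i) Average $Z$ over the second batch to obtain $\hat\Gamma$, and set $G=(\hat\Gamma+\lambda)^{-1}$.

(ii) On the third batch, form $Y_i=G^{1/2}\Xi_i$. Compute $\hat q$ as in Section 3, the average $\hat N=n^{-1}\sum_i\|Y_i\|^2$, and

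$$\hat g=\frac1\eta\Big(16\hat q+\frac{1630\sqrt{\hat N}}m+\lambda TB^2\Big)_+ .$$

(iii) Let $\hat c$ and $\hat\pi$ be the averages of $c_\tau(S_\tau)$ and $\mathbf 1_F$ over the third batch. Return

$$\check V_0=\hat c-\sqrt{\frac\ell{2n}},\qquad\hat V_0=\hat c+\frac32\eta\hat\pi+\Big(1+\frac32\eta\Big)\sqrt{\frac\ell{2n}}+\hat g.$$

Only the inner products $\langle\Xi_i,G\Xi_j\rangle$ are needed. By the Woodbury identity, they require one $n\times n$ matrix inversion per date, for the kernel $k(x,y)+f_t(x)f_t(y)$.

For the analysis, let $r_t=\mathbb E[\delta_t\mid\mathcal F_t]$ and $\mathcal D=\sum_t\mathbb E[W_tr_t^2]$. Under (A3), let $\theta$ be the vector with components $\theta_t=(\Phi_t,-1)$. Then $\langle\theta_t,\psi_t\rangle=\Phi_t(S_t)-f_t(S_t)$ and $\|\theta\|^2\le2TB^2$.

**Lemma 4.2.** *Under (A1) and (A3), every pilot satisfies*

$$4\eta\,(V_0-\mathbb Ec_\tau)+\mathcal D\le6\eta^2\,\mathbb P[F]+9\langle\theta,\mu\rangle-\langle\theta,\Gamma\theta\rangle .$$

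A poor pilot increases the variance of $\hat q$. By the next lemma, the increase is proportional to $\mathcal D$, so the left-hand side of Lemma 4.2 can absorb it.

**Lemma 4.3.** *Condition on a second batch for which (3) holds. Let $\mathcal C$ be the covariance operator of $Y=G^{1/2}\Xi$, and let $N=\mathbb E\|Y\|^2$. Then*

$$\|\mathcal C\|_{\rm HS}\le\sqrt{18N}+9\mathcal D/\lambda .$$

**Theorem 4.1 (Guaranteed bounds).** *Assume (A1) and (A3). For every pilot, every $\eta\in(0,1]$ and every admissible $\lambda$,*

$$\mathbb P\big[\check V_0\le\mathbb Ec_\tau\le V_0\le\hat V_0\big]\ge1-\beta .$$

*Proof.* By (4) and Lemma 2.1 with $L=3$, the event (3) has probability at least $1-e^{-\ell}$. Condition on a second batch in this event, and let $q=\langle\mu,G\mu\rangle$. Completing the square and using $(\Gamma+\lambda)^{-1}\preceq\frac32G$ gives

$$9\langle\theta,\mu\rangle-\langle\theta,\Gamma\theta\rangle\le\tfrac{81}4\langle\mu,(\Gamma+\lambda)^{-1}\mu\rangle+\lambda\|\theta\|^2\le32q+2\lambda TB^2.$$

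By Proposition 3.1, Lemma 4.3 and (4), with probability at least $1-e^{-\ell}$,

$$32q\le64\hat q+\frac{1536\sqrt{18N}}m+\frac{13824}{m\lambda}\mathcal D\le64\hat q+\frac{6520\sqrt N}m+\mathcal D.$$

We insert both estimates into Lemma 4.2 and cancel $\mathcal D$. This yields

$$V_0\le\mathbb E\Big[c_\tau+\frac32\eta\mathbf 1_F\Big]+\frac1\eta\Big(16\hat q+\frac{1630\sqrt N}m+\frac12\lambda TB^2\Big).\tag{5}$$

Next we replace $N$ by $\hat N$. We have $0\le\|Y\|^2\le9T/(2\lambda)$. Put $x^2=9T\ell/(2n\lambda)$, so that $2x\le3\sqrt{T/(m\lambda)}\le\sqrt T$. By Bernstein's inequality, each of $\hat N-N$ and $N-\hat N$ is at most $x\sqrt{2N}+x^2/3$ with probability at least $1-e^{-\ell}$. Solving these quadratic inequalities shows that each of

$$\sqrt N\le\sqrt{\hat N}+\sqrt T,\qquad\sqrt{\hat N}\le\sqrt N+\sqrt T\tag{6}$$

holds with probability at least $1-e^{-\ell}$. By (4), $1630\sqrt T/m\le\lambda TB^2/2$. The first inequality in (6) therefore bounds the last term of (5) by $\hat g$.

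Finally, apply Hoeffding's inequality to $c_\tau\in[0,1]$ and to $c_\tau+\frac32\eta\mathbf 1_F\in[0,1+\frac32\eta]$, once each. The five failure probabilities sum to at most $5e^{-\ell}=\beta$. □

**Remark 4.1.** The procedure of Glanzer et al. (2025) ends with a plain sample average at time zero, and its guarantee needs an additional allowance for the error of that average. For example, if $c_1(S_1)$ has a continuous law and all later payoffs vanish, both of its bounds equal the sample mean. The Hoeffding terms in step (iii) provide this allowance.

### 4.4. The width of the bounds

The width depends on the pilot through two quantities:

$$p=\mathbb E\,w_{T-1}^2,\qquad\mathcal E=\sum_t\mathbb E[w_t\Delta_t^2],\qquad\text{where }\Delta_t=(V_{t+1}-v_{t+1})-(\Phi_t-f_t).$$

The first measures the probability of approaching the boundary. The second is a weighted error of the pilot. Since $\mathbb E[\Delta_t\mid\mathcal F_t]=-r_t$, we have $\mathcal D\le\mathcal E$.

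**Theorem 4.2 (Width for an arbitrary pilot).** *Assume (A1)–(A3) and let $\lambda$ be admissible. With probability at least $1-\beta$,*

$$\hat V_0-\check V_0\le(1+2\eta)\sqrt{\frac{2\ell}n}+2\eta p+\frac C\eta\bigg\{T\mathcal E+\lambda TB^2+\frac\ell n\sqrt{AT^{1-\gamma}\Big(\frac{p+\mathcal E}\lambda\Big)^\gamma}\bigg\},\tag{7}$$

*where $C$ is an absolute constant.*

*Proof.* We work on four events: (3), the second inequality of Proposition 3.1, the second inequality in (6), and $\hat\pi\le\mathbb P[F]+\sqrt{\ell/(2n)}$. Together they have probability at least $1-\beta$. Since $w_{T-1}=1$ on $F$, we have $\mathbb P[F]\le p$. This accounts for the first two terms of (7). By Lemma 4.3 and (4),

$$\eta\hat g\le C\big(q+\mathcal D+\sqrt N/m+\lambda TB^2\big).$$

It remains to bound $q$ and $N$.

(i) For every vector $y=(y_t)$, the Cauchy–Schwarz inequality and the term $1/T$ in $Z$ give

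$$\langle y,\mu\rangle=\sum_t\mathbb E\big[W_ta_tr_t\langle y_t,\psi_t\rangle\big]\le\tfrac32\sqrt{T\mathcal D}\,\sqrt{\langle y,\Gamma y\rangle}.$$

Take $y=(\Gamma+\lambda)^{-1}\mu$ and use $G\preceq2(\Gamma+\lambda)^{-1}$. This gives $q\le\frac92T\mathcal E$.

(ii) Let $\Lambda_t=\mathbb E[W_t^2\delta_t^2\,\psi_t\otimes\psi_t]$ and $p_t=\mathbb E[W_t^2\delta_t^2]$. Since $\bigoplus_t\Lambda_t\preceq\Gamma$, we have $N\le\frac92\sum_t\mathcal N(\Lambda_t,\lambda)$. The compression of $\Lambda_t$ to $\mathcal H$, which has codimension one, is $\Sigma_\nu$ for a measure $\nu$ of mass $p_t$. Eigenvalue interlacing, (1) and concavity give

$$N\le\frac92\Big\{T+AT^{1-\gamma}\Big(\sum_tp_t/\lambda\Big)^\gamma\Big\}.$$

(iii) Since $\Phi_t\le V_t\le1$,

$$\mathbb E[(V_{t+1}-\Phi_t)^2\mid\mathcal F_t]\le\mathbb E[(1-V_{t+1})^2\mid\mathcal F_t]-(1-V_t)^2 .$$

Hence $\mathbb E[\sum_{t\ge s}(V_{t+1}-\Phi_t)^2\mid\mathcal F_s]\le1$ for every $s$. With $w_0=0$, write $w_t^2=\sum_{s\le t}(w_s^2-w_{s-1}^2)$, a sum of nonnegative adapted increments. Exchanging the sums gives $\sum_t\mathbb E[w_t^2(V_{t+1}-\Phi_t)^2]\le p$. As $\delta_t=V_{t+1}-\Phi_t-\Delta_t$, it follows that $\sum_tp_t\le2(p+\mathcal E)$.

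Combining (i)–(iii) with $\sqrt T/m\le\lambda TB^2$ and $1/m\le8\ell/n$ proves (7). □

Let $w^*=\min\{1,\eta/u^*\}$. Assumption (A5) remains true if $\alpha$ is decreased. Integrating the bound $\mathbb P[w^*>y]\le\mathbb P[u^*\le\eta/y]$ over $y\in(0,1)$ therefore gives

$$\mathbb E(w^*)^2\le2M\eta^\alpha,\qquad\mathbb Ew^*\le\frac{2M}\gamma\,\eta^{\alpha(1-\gamma/2)}.\tag{8}$$

**Corollary 4.1 (Exact pilot).** *Assume (A1), (A3) and (A5), and let $f_t=\Phi_t$ almost surely for all $t$. Set $\eta=(B\sqrt T\ell/n)^{1/(3+\alpha)}$ and $\lambda=\eta^{2+\alpha}/(TB^2)$. If $\eta\le1$ and $\lambda$ is admissible, then with probability at least $1-\beta$,*

$$\hat V_0-\check V_0\le CM\Big(\frac{B\sqrt T\,\ell}n\Big)^{\frac{1+\alpha}{3+\alpha}},$$

*where $C$ is an absolute constant.*

*Proof.* Apply (7) with $A=\gamma=1$, $\mathcal E=0$ and $p\le2M\eta^\alpha$. Every term is at most $CM\eta^{1+\alpha}$. □

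Here $n\lambda/\ell=1/(\eta B\sqrt T)$, so the side conditions hold once $n/\ell$ exceeds a polynomial in $B$ and $T$. We now turn to the fully data-driven procedure, which uses $3n$ paths in total.

**Theorem 4.3 (Width from sample paths alone).** *Assume (A1)–(A5). Use the KRR pilot and the parameters*

$$\eta=(\ell/n)^{1/(2+\alpha+\gamma)},\qquad\lambda=\eta^{2+\alpha},\qquad\rho=\sqrt\lambda .$$

*There are $n_0=n_0(T,\gamma)$ and $C=C(T,A,\gamma,B,R,M)$ such that, for $n\ge n_0\ell$, the value $\lambda$ is admissible and, for every $K\ge1$,*

$$\mathbb P\bigg[\hat V_0-\check V_0\le\sqrt{\frac{2\ell}n}+CK\Big(\frac\ell n\Big)^{\frac{1+\alpha}{2+\alpha+\gamma}}\bigg]\ge1-\beta-\frac1K .$$

*In particular, the width is of order $n^{-1/2}$ if $\alpha\ge\gamma$. For $\alpha=1$, this covers every kernel satisfying (A1).*

*Proof.* We have $n\lambda=\ell\eta^{-\gamma}$, $m\lambda\ge\eta^{-\gamma}/8$ and $\lambda\ge\eta^3$. So (4) and the hypotheses of Lemma 4.1 hold when $n/\ell$ is large enough.

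Write $w=w_{T-1}=\eta/\max\{\eta,\min_tu_t\}$. Since $u^*\le\min_tu_t+e^*$, we have $w\le w^*(1+e^*/\eta)$. Lemma 4.1 then gives

$$w\le w^*(1+\zeta/\eta)+\xi/\eta .$$

Distinguishing the cases $\zeta\le\xi$ and $\zeta>\xi$ gives

$$w\,(e^*)^2\le4\xi^2+4w^*\zeta^2(1+2\zeta/\eta).$$

Now take expectations over the first batch as well as over $S$. The variable $w^*$ depends only on $S$, so Lemma 4.1 and (8) yield

$$\mathbb Ew^2\le C\eta^\alpha,\qquad\mathbb E[w(e^*)^2]\le C\eta^{2+\alpha}+C\eta^{2+\alpha\gamma/2}\,\eta^{\alpha(1-\gamma/2)}\le C\lambda .$$

Since $|\Delta_t|\le2e^*$, the random variable $\eta^2p+\mathcal E$ has mean at most $C\lambda$. By Markov's inequality, it is at most $CK\lambda$ with probability at least $1-1/K$. On this event,

$$\frac\ell n\Big(\frac{p+\mathcal E}\lambda\Big)^{\gamma/2}\le CK\,\eta^{2+\alpha+\gamma}\eta^{-\gamma}=CK\lambda .$$

Also $\eta\sqrt{\ell/n}\le\eta^{1+\alpha}$. The right-hand side of (7) is therefore at most $\sqrt{2\ell/n}+CK\eta^{1+\alpha}$. □

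**Remark 4.2.** For $\alpha>\gamma$, the leading term is the width of Hoeffding's interval for the payoff of a single known rule.

The exponent $\alpha$ need not be known. Run the procedure for $\alpha\in\{0,1/L,\dots,1\}$, where $L=\lceil\log n\rceil$, each at level $\beta/(L+1)$, and intersect the intervals. Validity follows from a union bound. Rounding $\alpha$ down to the grid costs a constant factor, and $\ell$ increases by $\log(L+1)$.

### 4.5. Optimality of the width

A lower bound needs a kernel whose capacity exponent is attained.

(A6) Richness: there are a point $o$ with $k(o,o)=1$ and a constant $A_0$ with the following property. For every even $I$, there are distinct points $x_1,\dots,x_I\ne o$ with $k(x_j,o)\ge1/2$. For every $\omega\in\{\pm1\}^I$, some $g_\omega\in\mathcal H$ satisfies $g_\omega(o)=0$, $g_\omega(x_j)=\omega_j$ and $\|g_\omega\|_k^2\le A_0I^{1/\gamma}$.

Normalised Matérn kernels with space $H^s([0,1]^d)$ satisfy (A2) and (A6) with $\gamma=d/(2s)$. To verify (A6), place disjoint smooth bumps of diameter of order $I^{-1/d}$ on a grid near $o$. Their signed sum has squared norm $O(I^{2s/d})$. For $\gamma=1$, an example is

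$$k_1(x,y)=\tfrac12+\tfrac12(1-|x-y|)_+\qquad\text{on }\mathbb R .$$

For this kernel, the function $b+\sum_{j\in\mathbb Z}y_j(1-|\cdot-j|)_+$ has squared norm at most $2b^2+2\sum_jy_j^2$.

Call an interval computed from $n$ paths *$B$-valid* if it contains $V_0$ with probability at least $1-\beta$ under every Markov law satisfying (A3).

**Lemma 4.4.** *Let $I$ be even. Suppose that under $P$ a path visits at most one of $I$ date–state pairs, each with probability $p/I$. Suppose it leaves the $j$th pair by a coin toss with success probability $b_j\in[1/4,3/4]$. For sign vectors with $\omega_{2j}=-\omega_{2j-1}$, obtain $P_\omega$ by changing $b_j$ to $b_j+2\varepsilon\omega_j$, where $0<\varepsilon\le1/10$. If $100np\varepsilon^2\le\sqrt I$, then $P^n$ is within total variation distance $1/8$ of the average of the laws $P_\omega^n$.*

**Theorem 4.4 (Matching lower bounds).** *Let $T\ge2$, $B\ge2$, $\alpha\in[0,1]$ and $\beta\le1/8$.*

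*(a) Assume (A1) and (A6). There are payoffs and a constant $\kappa>0$ such that, for all large $n$, some law $P$ satisfies (A3)–(A5) with $R=M=1$ and has the following property. With $P^n$-probability at least $5/8$, any $B$-valid interval has width at least*

$$\kappa\big(n^{-1/2}+n^{-(1+\alpha)/(2+\alpha+\gamma)}\big).$$

*(b) Let $k=k_1$. There are payoffs such that, for every $n\ge B\sqrt T$, some law $P$ satisfies (A3) and (A5) with $M=1$ and has the following property. With $P^n$-probability at least $5/8$, any $B$-valid interval has width at least*

$$\frac1{200}\Big(\frac{B\sqrt T}n\Big)^{\frac{1+\alpha}{3+\alpha}}.$$

*Both statements cover intervals designed with knowledge of $P$, such as those using its continuation functions as a pilot.*

*Proof.* Consider a finite family of laws that satisfy (A3) and have value at least $V_0(P)+g$. Suppose that $P^n$ is within total variation distance $1/8$ of the average of their $n$-fold products. Under $P^n$, the upper endpoint of a $B$-valid interval is then at least $V_0(P)+g$ with probability at least $7/8-\beta$. Its lower endpoint is at most $V_0(P)$ with probability at least $1-\beta$. So the width is at least $g$ with probability at least $5/8$. We construct such families.

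(a) Take $c_t=0$ for $t\le T-2$, and

$$c_{T-1}(x)=\tfrac23|k(x,o)|\,\mathbf 1\{x\ne o\},\qquad c_T(x)=\mathbf 1\{x=o\}.$$

For small $\varepsilon$, let $p=\varepsilon^\alpha/2$, and let $I$ be the largest even integer not exceeding $(4A_0\varepsilon^2)^{-\gamma}$. Under $P$, the path stays at $o$ through date $T-2$. At date $T-1$, it is at each $x_j$ with probability $p/I$, and otherwise at $o$. From state $x$, it then moves to $o$ with probability $\Phi_{T-1}(x)=(\frac23-\varepsilon)k(x,o)$, and otherwise to $x_1$.

Each $\Phi_t$ is a multiple of $k(\cdot,o)$ of norm at most one. Assumption (A4) holds with $h_t=\Phi_t(o)\mathbf 1_{\{o\}}/P_t(\{o\})$, whose norm is at most one. The variable $u^*$ is finite with probability $p$, and then lies in $[\varepsilon/2,\varepsilon]$. Hence (A5) holds with $M=1$.

Apply Lemma 4.4 to the pairs $(T-1,x_j)$. Under $P_\omega$, the last continuation function is $\Phi_{T-1}+2\varepsilon g_\omega$, which has norm at most two. The earlier ones still have norm at most one. Continuing now gains at least $\varepsilon$ at half of the points $x_j$, and the value at the other points is unchanged. The optimal value thus rises by at least $\varepsilon^{1+\alpha}/4$. The condition $100np\varepsilon^2\le\sqrt I$ holds when $\varepsilon$ is a small enough multiple of $n^{-1/(2+\alpha+\gamma)}$.

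For the term $n^{-1/2}$, keep the path at $o$ through date $T-1$. Compare the final success probabilities $1/2$ and $1/2+1/(10\sqrt n)$. The $\chi^2$-divergence of the product laws is at most $e^{0.04}-1<1/16$, so their total variation distance is at most $1/8$. Choosing the construction with the larger gap proves (a).

(b) Take $c_t(x)=\frac12\mathbf 1\{x\ge1\}$ for $t<T$, and $c_T(x)=\mathbf 1\{x=-2\}$. Set

$$\varepsilon=\tfrac1{10}(B\sqrt T/n)^{1/(3+\alpha)},\qquad p=\varepsilon^\alpha .$$

Let $I_0$ be the largest even integer not exceeding $B^2/(16\varepsilon^2)$. With probability $1-p$, the path stays at $0$ throughout. Otherwise it waits at $0$ until a uniformly distributed date in $\{1,\dots,T-1\}$, when it visits a uniformly chosen point of $\{1,\dots,I_0\}$. It is then absorbed at $-2$ with probability $\frac12-\varepsilon$, and otherwise at $-1$. This law is Markov. Since $u^*=\varepsilon$ with probability $p$ and $u^*=\infty$ otherwise, (A5) holds with $M=1$.

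Apply Lemma 4.4 to the $I=I_0(T-1)$ pairs with positive state. Under $P$ and each $P_\omega$, the function $\Phi_t-(\frac12-\varepsilon)$ has modulus at most $2\varepsilon$ at the positive states. At $0$, $-1$ and $-2$, its modulus is at most $\frac12$, $\frac12-\varepsilon$ and $\frac12+\varepsilon$, respectively. The norm estimate for $k_1$ gives a version with

$$\|\Phi_t\|_k^2\le2+8I_0\varepsilon^2\le B^2 .$$

Moreover, $I_0\ge B^2/(32\varepsilon^2)$ and $T-1\ge T/2$, so $\sqrt I\ge B\sqrt T/(8\varepsilon)\ge100np\varepsilon^2$. Each $P_\omega$ raises the optimal value by $p\varepsilon/2=\varepsilon^{1+\alpha}/2$, which is at least the stated bound. □

## 5. Example: Bounds for Bermudan put options

Glanzer et al. (2025) estimate the constants for their put example by simulation. The one constant that Theorem 4.1 requires can be found analytically.

Normalise the strike to one, so that $c_t(x)=e^{-rt}(1-x)_+$ with $r\ge0$. Suppose that the returns $S_{t+1}/S_t$ are positive, independent of the past and have mean $e^r$. Their laws may be unknown. Take $k(x,y)=e^{-|x-y|}$ on $[0,\infty)$, for which

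$$\|g\|_k^2=\frac12g(0)^2+\frac12\int_0^\infty\big(g^2+(g')^2\big)\,dx .$$

By backward induction, $\Phi_t$ is nonincreasing and $e^{-rt}$-Lipschitz, with values in $[0,1]$. Hence $\int(\Phi_t')^2\le\int|\Phi_t'|\le1$.

Let $L_t=\max_{j>t}S_t/S_j$. Then $\Phi_t(x)\le\mathbb E(1-x/L_t)_+$, so $\int\Phi_t^2\le\int\Phi_t\le\mathbb EL_t/2$. Consequently,

$$\|\Phi_t\|_k^2\le1+\tfrac14\mathbb EL_t .$$

Theorem 4.1 thus applies with $B=2$ to every such model with $\mathbb EL_t\le12$ for all $t$. In the Black–Scholes model with maturity one year and volatility $\bar\sigma$, the reflection principle gives $\mathbb EL_t\le2e^{\bar\sigma^2}$. So $B=2$ is valid for all $\bar\sigma\le1.3$ and any number of exercise dates.

We do not claim (A4) in this example. A natural pilot here is the solution of a calibrated model. Corollary 4.1 describes the width if that model is correct, and Theorem 4.1 preserves the confidence level if it is not.

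## 6. Conclusion

Guaranteed bounds for a stopping problem do not require uniform control of the continuation functions. One boundary-weighted quadratic statistic suffices, and it gives the optimal order of width for every margin exponent in $[0,1]$ and every capacity exponent. Under the integral representation and a regular boundary, this is the Monte Carlo rate for every bounded kernel.

There are limitations. We assume bounded payoffs, whereas the bands of Glanzer et al. (2025) need only a bound on the noise variance. Our numerical constants are explicit but conservative, and (4) calls for large samples. We report no numerical experiments. The dependence on $B$ and $T$ is shown to be sharp for an exact pilot, but is not tracked for the KRR pilot. Finally, optimality refers to procedures that are valid under (A3) alone. We have not determined the best width when validity is required only under (A4) with a known $R$.

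## Appendix A. Proofs of Lemmas

### Proof of Lemma 2.1

We use the following result (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq Q$. Then, for $y\ge\|Q\|^{1/2}+b/3$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge y\Big]\le4\frac{\operatorname{tr}Q}{\|Q\|}\exp\Big(-\frac{y^2/2}{\|Q\|+by/3}\Big).$$

Take $X_i=n^{-1}(\Gamma+\lambda)^{-1/2}(Z_i-\Gamma)(\Gamma+\lambda)^{-1/2}$ and $b=L/(n\lambda)\le1/20$. Then $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq b\,\Gamma(\Gamma+\lambda)^{-1}$. The corresponding bounds hold after compression to any finite-dimensional subspace.

Raise the largest eigenvalue of the compressed majorant to $b$. This gives $Q$ with $\|Q\|=b$ and $\operatorname{tr}Q\le b(1+TL/\lambda)$. Apply the inequality to $\pm X_i$ with $y=1/2$, and let the subspaces increase to the whole space. We obtain

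$$\mathbb P\Big[\Big\|\sum_iX_i\Big\|>\tfrac12\Big]\le8(1+TL/\lambda)e^{-3/(28b)}\le e^{-z}.$$

The complementary event is (3). □

### Proof of Lemma 4.1

Put $\lambda=\eta^{2+\alpha}=\rho^2$ and $\sigma^2=\eta^{2+\alpha\gamma/2}$. Let $\mathcal G_t$ be generated by the first batch up to date $t$. Let $\hat P_t$ be the empirical measure of $\mathbf S_t$, and put $\hat\Sigma_t=\Sigma_{\hat P_t}$. Define

$$\Omega_t=\{\Sigma_{P_t}+\rho\preceq2(\hat\Sigma_t+\rho)\}\in\mathcal G_t,\qquad\Omega=\bigcap_t\Omega_t .$$

We have $n\rho\ge1/\eta$. Lemma 2.1, applied to $\bigoplus_t\phi(S_t)\otimes\phi(S_t)$, therefore gives $\mathbb P[\Omega^c]\le\lambda$ for $\eta\le\eta_0(T)$.

Write $|y|_n^2=n^{-1}\sum_iy_i^2$ and $\|g\|_t^2=|g(\mathbf S_t)|_n^2+\rho\|g\|_k^2$. By (2), $\|\Pi_ty\|_t^2=n^{-1}\sum_iy_i(\Pi_ty)(S_t^{(i)})$, and hence

$$\|\Pi_ty\|_t\le|y|_n .\tag{A.1}$$

Also $(\Pi_ty)(x)=b_t(x)^\top y$ for a $\mathcal G_t$-measurable vector $b_t(x)$. Its Euclidean norm satisfies

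$$|b_t(x)|^2\le s_t(x)^2:=n^{-1}\langle\phi(x),(\hat\Sigma_t+\rho)^{-1}\phi(x)\rangle .$$

(i) *States of high leverage.* Let $\mathcal L_t=\{x:s_t(x)^2>4A\sigma^2\}$. Take $\nu=\hat P_t$, or take $\nu=P_t$ on the event $\Omega_t$. In both cases $(\hat\Sigma_t+\rho)^{-1}\preceq2(\Sigma_{\nu|\mathcal L_t}+\rho)^{-1}$. For $y\ge0$, we have $y^\gamma\le\eta^{\alpha(\gamma-1)}(\eta^\alpha+y)$. Together with (1) and $1/n\le\eta^{2+\alpha+\gamma}$, this gives

$$\int_{\mathcal L_t}s_t^2\,d\nu\le\frac{2A}n\Big(\frac{\nu(\mathcal L_t)}\rho\Big)^\gamma\le2A\sigma^2\big(\eta^\alpha+\nu(\mathcal L_t)\big)\le2A\lambda+\frac12\int_{\mathcal L_t}s_t^2\,d\nu .$$

Therefore

$$\int_{\mathcal L_t}s_t^2\,d\nu\le4A\lambda .\tag{A.2}$$

(ii) *The linear noise.* Let $\chi_t=\mathbf 1\{\Phi_t>\bar c_t\}$ and $\epsilon_t=V_{t+1}(\mathbf S_{t+1})-\Phi_t(\mathbf S_t)$. With $\chi_T\zeta_T=0$, define

$$\zeta_t=\Pi_t\big[\epsilon_t+(\chi_{t+1}\zeta_{t+1})(\mathbf S_{t+1})\big].$$

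The matrix $Q_j:y\mapsto(\chi_j\Pi_jy)(\mathbf S_j)$ is $\mathcal G_j$-measurable, and it is a contraction by (A.1). Unrolling the recursion gives

$$\zeta_t(x)=\sum_{j=t}^{T-1}b_t(x)^\top Q_{t+1}\cdots Q_j\,\epsilon_j ,$$

where the product is the identity for $j=t$.

Given $\mathcal G_j$, the entries of $\epsilon_j$ are independent and centred, and each lies in an interval of length one. Their coefficient vector is $\mathcal G_j$-measurable and has norm at most $s_t(x)$. Applying Hoeffding's lemma date by date gives $\mathbb E[e^{z\zeta_t(x)}\mid\mathcal G_t]\le e^{z^2Ts_t(x)^2/8}$ for all real $z$. Thus

$$\mathbb E[\zeta_t(x)^4\mid\mathcal G_t]\le Cs_t(x)^4 .\tag{A.3}$$

This also holds for $\mathcal G_t$-measurable $x$.

Let $d_t=(|\zeta_t|-u_t^*)_+$. Then $d_t^2\le\min\{\zeta_t^2,\zeta_t^4/(u_t^*)^2\}$. By (A.3) and $\sigma\le\eta$,

$$\mathbb E[d_t(x)^2\mid\mathcal G_t]\le Cs_t(x)^2\mathbf 1_{\mathcal L_t}(x)+C\eta^2\min\{1,\eta/u_t^*(x)\}^2 .$$

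Averaging over the sample points and using (A.2) and (8), we obtain $\mathbb E|d_t(\mathbf S_t)|_n^2\le C\lambda$.

(iii) *The remainder.* Use the version of $\Phi_t$ from (A4), and let $\xi_t=\tilde f_t-\Phi_t-\zeta_t$. Then

$$\xi_t=-\rho(\hat\Sigma_t+\rho)^{-1}\Phi_t+\Pi_t\big[(\tilde v_{t+1}-V_{t+1}-\chi_{t+1}\zeta_{t+1})(\mathbf S_{t+1})\big].$$

By (A4), $|\langle\Phi_t,g\rangle_k|\le R\|g\|_{L^2(P_t)}$ for all $g\in\mathcal H$. Hence $\|(\Sigma_{P_t}+\rho)^{-1/2}\Phi_t\|_k\le R$. On $\Omega$, the first term of $\xi_t$ therefore has $\|\cdot\|_t$-norm at most $\sqrt2\rho R$.

The second term vanishes for $t=T-1$. At dates $t<T$, considering $\chi_t=0$ and $\chi_t=1$ separately shows that

$$|\tilde v_t-V_t-\chi_t\zeta_t|\le|\xi_t|+d_t .$$

By (A.1) and backward induction, on $\Omega$,

$$\|\xi_t\|_t\le\sqrt2\,T\rho R+\sum_{t<j<T}|d_j(\mathbf S_j)|_n .$$

On $\Omega$, we also have $\|g\|_{L^2(P_t)}^2\le2\|g\|_t^2$ for all $g\in\mathcal H$. It follows that $\mathbb E[\mathbf 1_\Omega\,\xi_t(S_t)^2]\le C\lambda$.

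(iv) *Conclusion.* Along the independent path, set

$$\zeta=\sum_t|\zeta_t|\,\mathbf 1\{S_t\notin\mathcal L_t\},\qquad\xi=\mathbf 1_{\Omega^c}+\mathbf 1_\Omega\sum_t\big(|\xi_t|+|\zeta_t|\,\mathbf 1\{S_t\in\mathcal L_t\}\big).$$

Truncation does not increase the error, and $e^*\le1$. Hence $e^*\le\zeta+\xi$. Inequality (A.3) gives $\mathbb E[\zeta^4\mid S]\le C\sigma^4$. To bound the last terms of $\xi$, replace $\mathbf 1_\Omega$ by $\mathbf 1_{\Omega_t}$ and apply (A.3) and then (A.2). Together with (iii) and $\mathbb P[\Omega^c]\le\lambda$, this gives $\mathbb E\xi^2\le C\lambda$. □

### Proof of Lemma 4.2

(i) *A divergence.* For $x,y\in[0,1]$, let $a(y)=3/\{(1+y)(2-y)\}$ and

$$D(x,y)=(1+x)\log\frac{1+x}{1+y}+(2-x)\log\frac{2-x}{2-y}=\int_y^x(x-z)a(z)\,dz .$$

Then $\partial_x^2D\ge4/3$, $D\ge\frac23(x-y)^2$ and $\partial_yD=-a(y)(x-y)$. The integral form also shows that $D(\max\{c,x\},\max\{c,y\})\le D(x,y)$ for $c\in[0,1]$.

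Take a second pair $(x',y')$. Put $e=x-y$, $\delta=y'-y$ and $\Delta=(x'-y')-e$. Define the Taylor remainder $\Upsilon$ by

$$D(x',y')=D(x,y)+\partial_xD(x,y)(x'-x)-a(y)e\delta+\Upsilon .\tag{A.4}$$

With $H(s,b)=s\log(s/b)-s+b$, direct calculation gives

$$\Upsilon=H\Big(1+x',\frac{(1+x)(1+y')}{1+y}\Big)+H\Big(2-x',\frac{(2-x)(2-y')}{2-y}\Big).$$

All four arguments lie in $(0,4]$, where $H(s,b)\ge(s-b)^2/8$. Put $\iota_1=1/(1+y)$ and $\iota_2=1/(2-y)$. Then

$$8\Upsilon\ge(\Delta-\iota_1e\delta)^2+(\Delta+\iota_2e\delta)^2=\Delta^2+\big(\Delta+(\iota_2-\iota_1)e\delta\big)^2+2\iota_1\iota_2e^2\delta^2 .$$

Since $\iota_1\iota_2\ge4/9$, we obtain

$$9\Upsilon\ge\Delta^2+e^2\delta^2 .\tag{A.5}$$

(ii) *Summation along a path.* Write $e_t=\Phi_t-f_t$, $D_t=D(\Phi_t,f_t)$ and $D_t'=D(V_t,v_t)$. Then $0\le D_t'\le D_t$ for $t<T$, and $D_T'=0$.

Apply (A.4) with $(x,y)=(\Phi_t,f_t)$ and $(x',y')=(V_{t+1},v_{t+1})$. Multiply by $W_t$, take expectations and sum over $t$. The terms containing $V_{t+1}-\Phi_t$ have mean zero. By (A.5) and $\mathbb E[\Delta_t^2\mid\mathcal F_t]\ge r_t^2$,

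$$9\langle\theta,\mu\rangle\ge9\,\mathbb E\sum_t(W_tD_t-W_{t-1}D_t')+\mathcal D+\sum_t\mathbb E[W_t\delta_t^2e_t^2],\tag{A.6}$$

where $W_0=0$. Since $w_{t-1}\le w_t$ and $D_t'\le D_t$,

$$3(W_tD_t-W_{t-1}D_t')\ge w_t(D_t-D_t')+\mathbf 1\{\tau=t\}w_tD_t+\frac2{3T}w_te_t^2 .\tag{A.7}$$

(iii) *Stopping too late.* Suppose that $t<\tau$ and $\Phi_t<c_t$. Then $c_t>0$, so $f_t-c_t=u_t>\eta$. By convexity in the first argument,

$$D_t-D_t'=D(\Phi_t,f_t)-D(c_t,f_t)\ge\tfrac43u_t(c_t-\Phi_t).$$

Since $w_t\ge\eta/u_t$ here, every $t<\tau$ satisfies $w_t(D_t-D_t')\ge\frac43\eta(c_t-\Phi_t)_+$.

(iv) *Stopping too early.* Let $t=\tau<T$. If $u_t\le\eta$, then $w_t=1$ and

$$2\eta(\Phi_t-c_t)_+\le2\eta(|e_t|+\eta)\le e_t^2+3\eta^2 .$$

If $u_t>\eta$, then $f_t=c_t-u_t$ and

$$2\eta(\Phi_t-c_t)_+=2\eta(e_t-u_t)_+\le\frac{\eta e_t^2}{2u_t}\le w_te_t^2 .$$

In both cases, $w_\tau D_\tau\ge\frac43\eta(\Phi_\tau-c_\tau)_+-2\eta^2\mathbf 1_F$.

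(v) *Conclusion.* We have $V_{t+1}-V_t=(V_{t+1}-\Phi_t)-(c_t-\Phi_t)_+$. Optional stopping therefore gives

$$V_0-\mathbb Ec_\tau=\mathbb E\Big[\sum_{t<\tau}(c_t-\Phi_t)_++\mathbf 1\{\tau<T\}(\Phi_\tau-c_\tau)_+\Big].$$

Inserting (A.7), (iii) and (iv) into (A.6) yields

$$9\langle\theta,\mu\rangle\ge4\eta(V_0-\mathbb Ec_\tau)-6\eta^2\mathbb P[F]+\mathcal D+\sum_t\mathbb E\Big[\Big(W_t\delta_t^2+\frac{2w_t}T\Big)e_t^2\Big].$$

The last sum is at least $\langle\theta,\Gamma\theta\rangle$. □

### Proof of Lemma 4.3

Write $\Xi=\Xi'+\Xi''$, with components $\Xi_t'=W_ta_t(\delta_t-r_t)\psi_t$ and $\Xi_t''=W_ta_tr_t\psi_t$. Let $\mathcal C'$ and $\mathcal C''$ be the second-moment operators of $G^{1/2}\Xi'$ and $G^{1/2}\Xi''$. Then $0\preceq\mathcal C\preceq2\mathcal C'+2\mathcal C''$.

The components of $\Xi'$ are martingale differences. Hence $\mathbb E[\Xi'\otimes\Xi']$ is block diagonal, and

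$$\mathbb E[\Xi'\otimes\Xi']\preceq\bigoplus_t\mathbb E[W_t^2a_t^2\delta_t^2\,\psi_t\otimes\psi_t]\preceq\tfrac94\Gamma .$$

Since $G$ is block diagonal, the first inequality gives $\operatorname{tr}\mathcal C'\le N$. The second, together with (3), gives $\|\mathcal C'\|\le9/2$. Thus $\|\mathcal C'\|_{\rm HS}\le\sqrt{9N/2}$.

Finally, $\|\mathcal C''\|_{\rm HS}\le\operatorname{tr}\mathcal C''\le\mathbb E\|\Xi''\|^2/\lambda\le9\mathcal D/(2\lambda)$. The Hilbert–Schmidt norm is monotone on positive operators, so the triangle inequality completes the proof. □

### Proof of Lemma 4.4

Let $\omega$ and $\omega'$ be independent and uniformly distributed on the permitted sign vectors. The $\chi^2$-divergence of the average from $P^n$ satisfies

$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\frac{4p\varepsilon^2}I\sum_{j=1}^I\frac{\omega_j\omega_j'}{b_j(1-b_j)}\Big)^n .$$

The sum consists of $I/2$ independent random signs with coefficients at most $32/3$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we get

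$$1+\chi^2\le\exp\Big\{\frac I4\Big(\frac{128np\varepsilon^2}{3I}\Big)^2\Big\}\le e^{0.046}<1+\frac1{16}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/8$. □
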